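# Non-Convex Obstacle Avoidance with an Unknown Reshaping Radius: A Doubly Logarithmic Price in Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid controller of Sawant, Polushin and Tayebi avoids planar obstacles by reshaping them with a virtual ring whose radius $\alpha$ is given in advance. We study what it costs not to know this radius. The robot has exact position and range measurements, has unrestricted memory, and knows only a fixed interval containing $\alpha$. Its path is compared with $L(\alpha)$, the distance to the target plus the total length of the curves on which the center of the ring can roll. The comparison is made for every $\alpha$ such that a ring of radius $\alpha+\varepsilon$ can move from the start to the target. Bisection on the radius loses a factor $O(\log(1/\varepsilon))$. We give deterministic strategies that lose only $O((\log\log(1/\varepsilon))^2)$ among obstacles of arbitrary shape and proximity, and $O(\log\log(1/\varepsilon))$ when distinct obstacles are separated by the largest ring diameter. We also prove that every deterministic strategy loses $\Omega(\log\log(1/\varepsilon))$, even inside a simple polygon. The order of the loss is thus determined for separated obstacles.

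## I. Introduction

A robot that must reach a target among unknown non-convex obstacles usually alternates between moving toward the target and following a boundary. For the bug algorithms of [2], the path length is at most the initial distance plus a constant multiple of the total obstacle perimeter, and this is optimal up to the constant. In [3], the path of a disk-shaped robot is bounded in terms of the shortest path instead. In [4], the comparison is made with a slightly larger robot, through a clearance parameter.

In [1], the obstacles are replaced by their morphological closing with a disk of radius $\alpha$. The sensor-based implementation does this by rolling a virtual ring along them. A rolling disk is also used in [5] to circumnavigate groups of obstacles. The radius matters: a large ring may seal the only passage to the target, while a small ring may enter an arbitrarily long blind alley that a slightly larger one would skip. The implementation in [1, Section VII] assumes that a suitable $\alpha$ is known a priori, although suitability is a global property of the unknown environment.

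The natural remedy is to bisect on $\alpha$, giving each trial a travel budget, as is done for cost thresholds in [6]. At resolution $\varepsilon$, this multiplies the path length by $O(\log(1/\varepsilon))$.

The closest combinatorial work concerns explorable heap selection, in which an agent walks on a heap-ordered tree to find its $n$ smallest keys. In [7], this is done with travel $n\exp(O(\sqrt{\log n}))$. In [8], a randomized algorithm with expected travel $O(n\log^3 n)$ is given, together with a superlinear lower bound for agents with small memory. These results concern trees, and their overhead grows with the size of the environment.

The present work obtains an overhead that is independent of that size and exponentially smaller than the overhead of bisection. The contributions are as follows:

1. *Obstacles in arbitrary proximity:* a deterministic strategy loses a factor $O((\log\log(1/\varepsilon))^2)$ against the perimeter bound of the best radius that is feasible with margin $\varepsilon$ (Theorem 1).
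2. *Separated obstacles:* the factor improves to $O(\log\log(1/\varepsilon))$ when the largest ring fits between any two distinct obstacles (Theorem 2).
3. *Lower bound:* every deterministic strategy, whatever its memory, loses $\Omega(\log\log(1/\varepsilon))$ in some simple polygon (Theorem 3). Hence Theorem 2 is optimal.

The main idea is to try each radius on a short stretch of the explored region only, and to treat the outcome as an unreliable comparison with the unknown radius. The weighted-median rule used for this comes from search with noisy answers [9], and the restriction of updates to a subset of the candidates comes from [10]. The packing argument in Lemma 5 is of the kind used for the nearest-neighbor heuristic [11]. Unlike the controller of [1], our strategies store a map.

Sections II and III give the notation and the problem. Section IV reduces the problem to a graph search. The strategies are designed in Section V and analyzed in Section VI. Section VII gives the lower bound, and Section VIII concludes.

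## II. Notations and Preliminaries

### A. Notations

The closed and open disks of radius $r$ about $\mathbf p$ are $\mathcal B_r(\mathbf p)$ and $\mathcal B_r^\circ(\mathbf p)$. The dilation of a set is $\mathcal D_r(\mathcal A)=\mathcal A\oplus\mathcal B_r(\mathbf 0)$. One-dimensional Hausdorff measure is denoted by $\operatorname{len}$, and $\log$ has base 2. A *continuum* is a compact connected set. The letter $c$ and the $O(\cdot)$ notation stand for positive constants that depend only on the parameters $r_a,\alpha_0,\alpha_1,R_s$ of Section III.

### B. Two facts from plane topology

We identify $\mathbb R^2$ with $\mathbb C$.

**Fact 1.** Let $\mathcal F$ be compact and let $\mathbf p,\mathbf q\in\mathcal F$. The function $(z-\mathbf p)/(z-\mathbf q)$ has a continuous logarithm on $\mathbb C\setminus\mathcal F$ if and only if $\mathbf p$ and $\mathbf q$ lie in the same component of $\mathcal F$.

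Indeed, a logarithm exists exactly when every cycle in $\mathbb C\setminus\mathcal F$ winds equally about $\mathbf p$ and $\mathbf q$. If their components differ, then $\mathcal F$ splits into two disjoint compact sets containing one point each. Some cycle then winds once about the first set and not about the second [12, Ch. 13].

**Fact 2** [13, Ch. V]. If a continuum $\mathcal C$ is not contained in a closed square $Q$, then every component of $\mathcal C\cap Q$ meets $\partial Q$.

## III. Problem Formulation

The obstacle set $\mathcal O\subset\mathbb R^2$ is a finite union of disjoint closed connected sets $\mathcal O_i$, one of which is the exterior of the bounded workspace. Put
$$\rho(\mathbf x)=d(\mathbf x,\mathcal O),\qquad \mathcal W_\alpha=\{\mathbf x:\rho(\mathbf x)\ge\alpha\}.$$
The reshaped obstacle set of [1] is the complement of $\mathcal W_\alpha\oplus\mathcal B^\circ_\alpha(\mathbf 0)$. The center of the virtual ring moves on $\partial\mathcal W_\alpha=\{\rho=\alpha\}$.

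The robot obeys $\dot{\mathbf x}=\mathbf u$, starts at $\mathbf x_0$, and must reach the origin. It is *safe* if it stays in $\mathcal W_{r_a}$, where $r_a>0$ is its radius plus a safety distance. It knows its position and two constants $\alpha_1>\alpha_0>r_a$. In every direction, it measures the distance to the first obstacle point, truncated at a range $R_s>2\alpha_1$.

A *strategy* is a deterministic causal rule that produces a continuous path from these data. This includes hybrid controllers with any number of modes and stored points.

Let $\mathcal C_\alpha$ be the component of $\mathbf x_0$ in $\mathcal W_\alpha$, taken to be empty if $\mathbf x_0\notin\mathcal W_\alpha$. A radius $\alpha$ is *admissible* if $\mathbf 0\in\mathcal C_\alpha$. It is *$\varepsilon$-admissible* if $\alpha_0\le\alpha\le\alpha_1-\varepsilon$ and $\alpha+\varepsilon$ is admissible. The benchmark is the perimeter bound of [2], applied to the center of the ring:
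$$L(\alpha)=\|\mathbf x_0\|+\operatorname{len}(\partial\mathcal W_\alpha).$$

The margin $\varepsilon\in(0,(\alpha_1-\alpha_0)/16]$ is a design parameter. We write
$$\lambda(\varepsilon)=\log\log\frac{\alpha_1-\alpha_0}{\varepsilon}.$$

**Assumption 1.** There is an $\varepsilon$-admissible radius.

The objective is to reach the target safely along a path that is not much longer than $L(\alpha)$, for all $\varepsilon$-admissible $\alpha$ at once. We do not require $\mathcal W_\alpha$ to be connected or to have positive reach. The next assumption is used only where stated.

**Assumption 2.** $d(\mathcal O_i,\mathcal O_j)\ge2\alpha_1$ whenever $i\ne j$.

## IV. Reduction to a Graph with Keys

Let $h=(\alpha_0-r_a)/5$. If $\|\mathbf x_0\|<5h$, the straight path to the target is safe, so we assume $\|\mathbf x_0\|\ge5h$.

Divide the plane into closed square *cells* of side $h$. Two cells are adjacent if they intersect. Let $Q_3(v)$ and $Q_5(v)$ be the squares of side $3h$ and $5h$ concentric with a cell $v$. Fix a *root* cell containing $\mathbf x_0$ and a *goal* cell containing $\mathbf 0$. To *open* $v$, the robot travels once around $\partial Q_5(v)$.

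**Lemma 1.** If $v$ meets $\mathcal W_{\alpha_0}$, then $Q_5(v)\subset\mathcal W_{r_a}$. Opening $v$ determines $\mathcal W_a\cap\mathcal D_a(Q_5(v))$ for every $a\in[\alpha_0,R_s/2)$.

*Proof.* See Appendix A.

A cell is *relevant* if it meets the segment $[\mathbf x_0,\mathbf 0]$ or the set $\{\rho\le\alpha_1\}$. A cell $v$ is *$\alpha$-wide* if it meets a connected subset of $\mathcal W_\alpha\cap Q_3(v)$ of diameter at least $h$.

**Lemma 2.** Let $\alpha\in[\alpha_0,\alpha_1]$.

1. At most $cL(\alpha)$ relevant cells are $\alpha$-wide.
2. If $\alpha$ is admissible, then every cell meeting $\mathcal C_\alpha$ is $\alpha$-wide, and the root and the goal are joined by a chain of relevant cells that meet $\mathcal C_\alpha$.

*Proof.* See Appendix B.

The candidate radii are $a_j=\alpha_1-(j-1)\varepsilon$ for $1\le j\le U$, where $U=\lfloor(\alpha_1-\alpha_0)/\varepsilon\rfloor+1$. We define two graphs of cells. In both, every vertex has a *key* $\kappa(v)\in\{1,\dots,U\}$, and a small key means a wide passage.

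- The vertices of $\mathcal G_1$ are the relevant $a_U$-wide cells. The key of $v$ is the least $j$ for which $v$ is $a_j$-wide.
- Let $V_j$ be the component of the root among the relevant cells that meet $\mathcal C_{a_j}$, with $V_j=\emptyset$ if $\mathcal C_{a_j}=\emptyset$. The vertex set of $\mathcal G_2$ is $V_U$. The key of $v$ is the least $j$ with $v\in V_j$.

For integers $\theta$ and $n$, consider the following properties.

- **(G1)** At most $n$ vertices have key at most $\theta$.
- **(G2)** A path of such vertices joins the root to the goal.
- **(G3)** For every $j$, the set $\{\kappa\le j\}$ is either empty, or connected and contains the root.

**Lemma 3.** Let $\alpha$ be $\varepsilon$-admissible. There are $\theta$ and $n\le cL(\alpha)$ such that $\mathcal G_1$ satisfies (G1)–(G2) and $\mathcal G_2$ satisfies (G1)–(G3). Having opened a connected set of vertices containing the root, the robot knows their neighbors and the keys of these neighbors. This always holds in $\mathcal G_1$, and it holds in $\mathcal G_2$ under Assumption 2.

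*Proof.* See Appendix C.

Opening a vertex and crossing a known edge are safe motions of length $O(h)$. Each counts as one *move*.

**Remark 1.** If $\theta$ is known, depth-first search through the keys at most $\theta$ gives a path of length $O(L(\alpha))$. If it is not, a search with threshold $\tau$ and a budget of $n$ vertices either finds the goal or shows on which side of $\tau$ the value $\theta$ lies. Bisection, with doubling of $n$, therefore gives length $O(L(\alpha)\log U)$.

## V. Design of the Navigation Strategies

In this section, $n$ is given and (G1)–(G2) hold for an unknown $\theta$. Set
$$\mu=\min\{n,\lceil\log U\rceil\},\qquad s=\lceil n/\mu\rceil,$$
so that $n\le s\mu\le2n$. Both strategies first open the root, and stop once the goal is opened.

### A. Blocks and probes

When a vertex $u$ is opened, it *adopts* some of its neighbors that are neither opened nor already adopted. In $\mathcal G_1$ it adopts all of them. In $\mathcal G_2$ it adopts those of key at least $\kappa(u)$. An adopted, unopened vertex is a *tip*.

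The robot stores a walk through all the opened vertices, which initially consists of the root alone. This walk is cut into consecutive *blocks* of at most $24s$ entries. A tip belongs to the block containing the first occurrence of its parent. The robot also stores a weight for each index $1,\dots,U$, initially equal to 1.

Suppose that a block $B$ has a tip of key at most $k$. The operation $\operatorname{Probe}(B,k)$ proceeds as follows.

1. Choose $\tau\in\{k,\dots,U\}$ such that each of $\{k,\dots,\tau\}$ and $\{\tau,\dots,U\}$ carries at least half of the weight of $\{k,\dots,U\}$. If $n<\lceil\log U\rceil$, take $\tau=k$ instead.
2. Walk along $B$. By depth-first search, open its tips of key at most $\tau$, and recursively their adopted children of key at most $\tau$. Open no more once $s$ vertices have been opened. The probe is *heavy* if $s$ vertices were opened, and *light* otherwise.
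3. Insert these excursions into $B$, which adds two entries per opened vertex. If $B$ now has more than $24s$ entries, split it in half.
4. Halve the weights of $\{\tau,\dots,U\}$ after a heavy probe, and those of $\{k,\dots,\tau\}$ after a light one. Multiply the remaining weights in $\{k,\dots,U\}$ by $3/2$.

A probe takes $O(s)$ moves, including the return to its starting point. It does not change the tips of other blocks.

**Lemma 4.** In any sequence of probes, let $A$ be the number with $k\le\theta$, and let $A'$ be the number with $k>\theta$. Then
$$A\le16\mu+7A'.\tag{1}$$

*Proof.* See Appendix D.

It remains to choose the blocks so that $A'$ is small and little travel is spent between probes.

### B. Obstacles in arbitrary proximity

Here we use $\mathcal G_1$. The *known graph* consists of the edges incident to opened vertices. For a tip $v$, let $\beta(v)$ be the minimum, over known paths from the root to $v$, of the largest key on the path.

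The procedure $\operatorname{Visit}(v,i)$ is called at a tip $v$ and returns the robot to $v$.

- If $i=0$, it executes $\operatorname{Probe}(B,\beta(v))$, where $B$ is the block of $v$.
- If $i\ge1$, it first executes $\operatorname{Visit}(v,i-1)$. It then selects a tip $v'$ of least $\beta$ within distance $2^is$ of $v$ in the known graph. If there is one, it moves to $v'$, executes $\operatorname{Visit}(v',i-1)$, and returns.

The robot may pass through tips without opening them. Let $I$ be the least integer with $2^I>16\mu+8\mu\log\mu$. The strategy calls $\operatorname{Visit}(v,I)$ at a tip of least $\beta$.

**Lemma 5.** Under (G1)–(G2), this strategy opens the goal within $O(n(1+\log\mu)^2)$ moves.

*Proof.* See Appendix E.

### C. Separated obstacles

Here we use $\mathcal G_2$. Number the blocks $1,\dots,\nu$ along the walk. Let $k_q$ be the least key of a tip of block $q$, with $k_q=\infty$ if there is none or if $q>\nu$. For $p\ge1$, define:

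- $m(p)=\min_{q\le p}k_q$;
- $y(p)$, the first index at which this minimum is attained;
- $w(p)$, the number of past probes whose parameter $k$ exceeds $m(p)$.

Put
$$g(p)=p-16w(p),\qquad \sigma(p)=\min_{q\ge p}\big(2g(q)-(q-p)\big).\tag{2}$$
The quantity $\sigma(p)$ limits how far back along the walk it is worth returning.

A pointer $p$, held in memory, starts at 1. With $y=y(p)$ and $D=p-y$, the strategy tests whether
$$m(p)<\infty,\qquad D\ge32,\qquad\sigma(p)\ge\tfrac32D.\tag{3}$$
If (3) fails, it increases $p$ by one. If (3) holds, the robot follows the walk to the start of block $y$, executes a probe of that block with $k=k_y$, and sets $p=y$. The test is then repeated.

**Lemma 6.** Under (G1)–(G3), this strategy opens the goal within $O(n(1+\log\mu))$ moves.

*Proof.* See Appendix F.

## VI. Path Length Analysis

**Theorem 1.** For every $\varepsilon$, there is a strategy that is safe and reaches the target in every environment satisfying Assumption 1. Its path has length at most $c\,\lambda(\varepsilon)^2L(\alpha)$ for every $\varepsilon$-admissible $\alpha$.

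**Theorem 2.** For every $\varepsilon$, there is a strategy that is safe and reaches the target in every environment satisfying Assumptions 1 and 2. Its path has length at most $c\,\lambda(\varepsilon)L(\alpha)$ for every $\varepsilon$-admissible $\alpha$.

*Proof of Theorems 1 and 2.* Run the strategy of Section V-B, respectively V-C, with the guesses $n=1,2,4,\dots$. A run is abandoned if it ends without opening the goal or exceeds the move bound of Lemma 5, respectively Lemma 6. The robot then retraces its path and resets its data.

All moves are safe by Lemma 1. By Lemma 3, some run with $n\le cL(\alpha)$ succeeds. Since $1+\log\mu=O(\lambda(\varepsilon))$, summing over the guesses gives the stated bounds. A final segment inside the goal cell reaches the target. ∎

## VII. A Lower Bound

We build a tree of corridors in response to the robot's motion. Whenever the robot works for too long in one region, its recent work there turns out to lie in corridors slightly narrower than the best ring.

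### A. Columns and pieces

Let $\varepsilon$ be small, and let $J\ge1$ be the largest integer with $2^{3^J+3}\le(\alpha_1-\alpha_0)/\varepsilon$. Put
$$N=3^J+1,\qquad R=R_s+2\alpha_1,\qquad\eta=2R.$$
Choose any $\Lambda\ge(N+1)(J+2)\eta$, and let $\mathbf x_0=(0,-\Lambda)$.

The *columns* are the $2^J$ vertical lines with abscissae $\Lambda\sum_{i=1}^Je_i3^i$, where $e_i=\pm1$. A *$j$-group* consists of the $2^j$ columns with given $e_{j+1},\dots,e_J$. Its center is at abscissa $\Lambda\sum_{i>j}e_i3^i$. For $j\ge1$, its two *halves* are $(j-1)$-groups. Summing a geometric series shows that
$$\text{columns in different }(j-1)\text{-groups are at least }(3^j+3)\Lambda\text{ apart.}\tag{4}$$

A *fan* over a group starts at the group's center and rises by $\eta$. If the group is a single column, the fan ends there. Otherwise it branches horizontally to the centers of the two halves and continues with a fan over each.

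The tree consists of *pieces* numbered $0,\dots,N$. Piece 0 is the fan over all the columns, starting at $\mathbf x_0$. Piece $t\ge1$ starts at an existing end and rises along its column to height $-\Lambda+t(J+2)\eta$.

- A piece of *rank* 0 ends there.
- A piece of rank $j\ge1$ continues horizontally to the center of its $j$-group, and finishes with a fan over that group.

The newest end in each column is *active*, and pieces are attached only at active ends. No segment crosses a column above its active end, because a piece that did so would supply a newer end. The tree is therefore embedded, and its disjoint segments are at least $\eta$ apart.

Each piece has a half-width $\omega_t\in(\alpha_0,\alpha_1)$ and is thickened by the square $(-\omega_t,\omega_t)^2$. The union of the thickened pieces is the free space. It is the interior of a simple polygon.

### B. The construction rule

Each piece is labeled *retained* or *discarded*. Discarded pieces remain in the environment. Let $\omega_+$ be the least retained half-width. Let $\omega_-$ be the greatest discarded half-width, or $\alpha_0$ if there is none. Piece 0 is retained and has $\omega_0=(\alpha_0+\alpha_1)/2$.

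Step $t=1,\dots,N$ occurs when the robot next comes within distance $R$ of an active end. Let $\xi_t$ be the column of that end.

1. Let $j_t$ be the largest $j\in\{1,\dots,J\}$ such that $t\ge3^j$, the columns $\xi_u$ with $t-3^j<u\le t$ lie in one $(j-1)$-group, and $j_u<j$ for $t-3^j<u<t$. If there is no such $j$, set $j_t=0$.
2. Discard the pieces $u$ with $t-3^{j_t}<u<t$.
3. Add a retained piece $t$ of rank $j_t$ and half-width $(\omega_-+\omega_+)/2$. If $j_t=0$, attach it in column $\xi_t$. Otherwise attach it at an active end in the half of the $j_t$-group of $\xi_t$ that does not contain $\xi_t$.

At any stage, a *completion* is obtained by adding a corridor of half-width $\omega_+$. This corridor rises from an active end to height 0 and then runs horizontally to the origin.

**Lemma 7.** In every completion, the radius $\alpha=(\omega_-+\omega_+)/2$ is $\varepsilon$-admissible, and $\Lambda\le L(\alpha)\le c\,3^J\Lambda$.

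*Proof.* See Appendix G.

**Lemma 8.** Suppose that the strategy is safe and reaches the target in every completion. Then all $N$ steps occur, and its path in a completion of the last stage has length at least $\frac23J\,3^J\Lambda$.

*Proof.* See Appendix H.

**Theorem 3.** Let $\varepsilon$ be sufficiently small. Consider any strategy that is safe and reaches the target in every simple polygon satisfying Assumption 1. There are simple polygons, each with an $\varepsilon$-admissible $\alpha$ and with $L(\alpha)$ arbitrarily large, in which its path has length at least $c\,\lambda(\varepsilon)L(\alpha)$.

*Proof.* Combine Lemmas 7 and 8. For small $\varepsilon$ we have $J\ge c\lambda(\varepsilon)$, and $\Lambda$ can be taken arbitrarily large. ∎

**Remark 2.** These environments have a single obstacle, so they satisfy Assumption 2. The set $\mathcal W_\alpha$ may have small extra components at the corners and junctions of discarded pieces, and these are counted in $L(\alpha)$. Theorem 3 is not claimed for a comparison restricted to radii with $\mathcal W_\alpha$ connected.

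## VIII. Conclusion

Prior knowledge of the reshaping radius can be replaced by knowledge of an interval that contains it. For separated obstacles of arbitrary shape, the optimal deterministic price in path length is $\Theta(\log\log(1/\varepsilon))$. For obstacles in arbitrary proximity, the price lies between this quantity and its square, and we have not closed that gap. The results assume exact measurements and unrestricted memory, and the constants were not optimized. An implementation that stores only a few hit points in place of a map would be a useful extension.

## Appendix

### A. Proof of Lemma 1

Every point of $Q_5(v)$ is within $3\sqrt2h<\alpha_0-r_a$ of every point of $v$. This proves the first claim.

Let $\mathbf z\in\mathcal D_a(Q_5(v))$. Since $2a>5h$, the disk $\mathcal B_a(\mathbf z)$ contains a point $\mathbf p\in\partial Q_5(v)$. Suppose that $\mathcal B_a^\circ(\mathbf z)$ contains an obstacle point $\mathbf o$. The first obstacle point on $[\mathbf p,\mathbf o]$ then also lies in $\mathcal B_a^\circ(\mathbf z)$, at distance less than $2a<R_s$ from $\mathbf p$. Hence $\mathbf z\in\mathcal W_a$ exactly when the scan from $\mathbf p$ detects no point of $\mathcal B_a^\circ(\mathbf z)$. ∎

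### B. Proof of Lemma 2

*Part 1.* The segment $[\mathbf x_0,\mathbf 0]$ meets $O(\|\mathbf x_0\|)$ cells. Any other relevant $\alpha$-wide cell contains a point $\mathbf x$ with $\rho(\mathbf x)\le\alpha_1+2h$ that lies in a connected set $\mathcal K\subset\mathcal W_\alpha$ of diameter at least $h$.

Move from $\mathbf x$ toward a nearest obstacle point $\mathbf o$ until reaching a point $\mathbf z$ with $\rho(\mathbf z)=\alpha$. Every circle about $\mathbf z$ of radius less than $h/2$ meets the connected set $\mathcal K\cup[\mathbf x,\mathbf z]\subset\mathcal W_\alpha$. It also meets $\mathcal B^\circ_\alpha(\mathbf o)$, which is disjoint from $\mathcal W_\alpha$. It therefore meets $\partial\mathcal W_\alpha$. Since the distance to $\mathbf z$ is 1-Lipschitz,
$$\operatorname{len}\big(\partial\mathcal W_\alpha\cap\mathcal B_{h/2}(\mathbf z)\big)\ge h/2.$$
Each such disk is within a bounded distance of its cell, so the disks have bounded overlap. Summing over the cells proves Part 1.

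*Part 2.* The diameter of $\mathcal C_\alpha$ is at least $5h$, so no square $Q_3(v)$ contains it. By Fact 2, every cell meeting $\mathcal C_\alpha$ is $\alpha$-wide.

Let $\mathcal F=\partial\mathcal W_\alpha\cup([\mathbf x_0,\mathbf 0]\cap\mathcal W_\alpha)$. Its complement is the disjoint union of the open sets $\{\rho<\alpha\}$ and $\{\rho>\alpha\}\setminus[\mathbf x_0,\mathbf 0]$. The first set misses $\mathcal C_\alpha$, and the second misses the segment. By Fact 1, $z/(z-\mathbf x_0)$ has a continuous logarithm on each of them.

By Fact 1 again, $\mathbf x_0$ and $\mathbf 0$ lie in one component of $\mathcal F$. This component is contained in $\mathcal C_\alpha$. The cells that meet it are relevant and form a connected family. ∎

### C. Proof of Lemma 3

Choose $\theta$ with $a_\theta\in[\alpha,\alpha+\varepsilon]$. Then $a_\theta$ is admissible, and every $a_\theta$-wide cell is $\alpha$-wide. Lemma 2 gives (G1) and (G2) for both graphs. Property (G3) holds for $\mathcal G_2$ by definition.

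Let $v'$ be a cell adjacent to an opened vertex $v$. Then $Q_3(v')\subset Q_5(v)$, so Lemma 1 decides for which $j$ the cell $v'$ is $a_j$-wide. It also decides relevance, because $v'$ misses $\{\rho\le\alpha_1\}$ exactly when $v'\subset\mathcal W_a$ for some $a\in(\alpha_1,R_s/2)$. This settles $\mathcal G_1$.

For $\mathcal G_2$, let Assumption 2 hold, let $v'$ be relevant, and fix $a=a_j$. Let $\Gamma$ be the union of $v'$ and the opened cells. It is a continuum that contains $\mathbf x_0$ and misses $\mathcal O$. By Lemma 1, the robot knows the compact set
$$\mathcal F=(\Gamma\cap\mathcal W_a)\cup\big(\partial\mathcal W_a\cap\mathcal D_a(\Gamma)\big).$$

**Claim.** Every $\mathbf x\in\Gamma\cap\mathcal C_a$ lies in the component $\mathcal X$ of $\mathbf x_0$ in $\mathcal F$.

Let $\ell_\Gamma$ and $\ell_C$ be continuous logarithms of $(z-\mathbf x)/(z-\mathbf x_0)$ off $\Gamma$ and off $\mathcal C_a$, respectively. Their difference $\ell_\Gamma-\ell_C$ is locally constant, so it has a constant value $\gamma_i$ on each $\mathcal O_i$.

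The open sets $\mathcal E_i=\{d(\cdot,\mathcal O_i)<a\}$ are disjoint by Assumption 2. Define $\ell=\ell_C+\gamma_i$ on $\mathcal E_i$, and $\ell=\ell_\Gamma$ on $\mathcal W_a\setminus\mathcal F$.

Suppose that $z\in\mathcal E_i$ and $d(z,\Gamma)>a$. The segment from $z$ to a nearest point of $\mathcal O_i$ misses both $\Gamma$ and $\mathcal C_a$, so $\ell(z)=\ell_\Gamma(z)$. Thus $\ell$ is continuous on each of the open sets
$$\{d(\cdot,\Gamma)>a\},\qquad\{\rho>a\}\setminus\Gamma,\qquad\mathcal E_i.$$
These sets cover the complement of $\mathcal F$, so Fact 1 proves the claim.

If $v'\in V_j$, then $v'$ meets $\mathcal C_a$, and by the claim it meets $\mathcal X$. Conversely, $\mathcal X$ is a connected subset of $\mathcal C_a$ covered by relevant cells. So if $v'$ meets $\mathcal X$, then $v'\in V_j$. The robot can therefore decide membership in every $V_j$. ∎

### D. Proof of Lemma 4

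If $n<\lceil\log U\rceil$, each probe opens a vertex of key at most $k$. Then $A\le n=\mu$.

Otherwise $\mu\ge\log U$. Call a probe with $k\le\theta$ a *success* if it halves the weight of $\theta$, and let $S$ be the number of successes. By the choice of $\tau$, the total weight never increases. Hence $(3/2)^{A-S}2^{-S}\le U$, which gives
$$A\le3S+2\mu.\tag{5}$$

A heavy success has $\tau\le\theta$, so it opens $s$ new vertices of key at most $\theta$. By (G1), there are at most $n/s\le\mu$ heavy successes.

Call a block *live* if it has a tip of key at most $\theta$. A light success has $k\le\theta\le\tau$. It acts on a live block and leaves no live block in its place. Initially at most one block is live. The number of live blocks grows by at most one for each probe with $k>\theta$, by at most one more for each split, and in no other way.

After the first split, every block has at least $12s$ entries. The walk has at most $1+2s(A+A')$ entries, so there are at most $(A+A')/6$ splits. Therefore
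$$S\le\mu+1+A'+(A+A')/6.$$
Substituting in (5) gives $A\le10\mu+6+7A'$, which implies (1). ∎

### E. Proof of Lemma 5

The number $T_i$ of moves in a call of level $i$ satisfies $T_0=O(s)$ and $T_i\le2T_{i-1}+2^{i+1}s$. Thus
$$T_I=O(2^IIs)=O(n(1+\log\mu)^2).$$

Suppose that the goal is never opened. Let $G_\theta$ be the component of the root among the vertices of key at most $\theta$. Call a tip $v$ *good* if $\beta(v)\le\theta$, and call $\operatorname{Visit}(v,i)$ good if $v$ is good when the call begins. The initial call is good by (G2), and the first subcall of a good call is good. A good call *fails* if its second subcall is absent or is not good.

Suppose that $\operatorname{Visit}(v,i)$ fails. At the moment of selection, every vertex within distance $2^is$ of $v$ in $G_\theta$ has been opened. Otherwise, the first unopened vertex on a shortest path to such a vertex would be a good tip within range. This has two consequences.

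- The goal is farther than $2^is$ from $v$ in $G_\theta$. So $2^is<n$, and the ball of radius $2^{i-1}s$ about $v$ has at least $2^{i-1}s$ vertices.
- The center of any later good call of level $i$ is still unopened at that moment. So it is farther than $2^is$ from $v$ in $G_\theta$.

The balls of the failed calls of level $i$ are therefore disjoint. By (G1), there are at most $n/(2^{i-1}s)$ such calls, and there are none unless $2^i<\mu$.

The full recursion has $2^I$ slots for probes. Charge each failure of level $i$ with the $2^{i-1}$ slots of its second half. At most $\mu\log\mu$ slots are charged, and every uncharged slot contains a probe with $k\le\theta$. Hence $A'\le\mu\log\mu$, and (1) gives
$$2^I\le A+\mu\log\mu\le16\mu+8\mu\log\mu.$$
This contradicts the choice of $I$. ∎

### F. Proof of Lemma 6

**Effect of a probe.** Suppose that (3) holds and block $y$ is probed with $k=m(p)$. By the adoption rule, it is replaced by $1+e$ blocks, where $e\in\{0,1\}$, whose tips all have keys at least $k$. A superscript $+$ denotes a value after the probe.

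For $q<y$ we have $m(q)>k$, so $g(q)$ does not change. For $q\ge y$ we have $m^+(q+e)\ge m(q)$, and $m(q)=k$ when $q\le p$. Thus
$$g^+(q+e)\ge g(q)\quad(y\le q\le p),\qquad g^+(q+e)\ge g(q)-16\quad(q>p).$$
Similarly, $g^+(y)\ge g(y)$. For $q>p$, (2) and (3) give $2g(q)\ge\sigma(p)\ge48$. By induction, $g\ge0$ at all times. Moreover,
$$\sigma^+(q+e)\ge\sigma(q)-32\qquad(q\ge y).\tag{6}$$

**Number of probes.** While the goal is unopened, let $j\le\theta$ be the least key of an unopened vertex. By (G3), some unopened vertex of key $j$ has an opened neighbor of key at most $j$, and is therefore a tip. Hence $m(\nu)\le\theta$.

At $p=\nu+32$, the function $w$ is constant from $y(p)$ onward. So $\sigma(p)=2g(p)\ge2D$, and (3) holds. The pointer thus never passes $\nu+32$.

Suppose that the goal is unopened after $T$ probes. Since $g(\nu)\ge0$,
$$A'\le w(\nu)\le\nu/16\le(T+1)/16.$$
By (1), $T\le16\mu+(T+1)/2$. So the goal is opened within $32\mu+2$ probes, and $\nu+32\le M:=32\mu+35$ throughout.

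**Travel between probes.** This travel is $O(s)$ times the total displacement of the pointer. That displacement is at most $M+2\sum D$, where the sum is over the probes. It suffices to show that $\sum D=O(M\log M)$.

For $q<p$, let $\bar\sigma(q)$ be the value of $\sigma(q)$ when the pointer last advanced from $q$. For $q\ge p$, let $\bar\sigma(q)=\sigma(q)$. Define
$$\Phi=\sum_{q=1}^{\nu+32}\psi(\bar\sigma(q)),\qquad\psi(x)=\ln\max\{x,1\}.$$
Since $\sigma(q)\le2q$, we have $0\le\Phi\le M\ln(2M)$. Advancing the pointer does not change $\Phi$. We account for a probe in two stages.

First, move the pointer back to $y$. Let $q=y+a$ with $0\le a<D$. Blocks $1,\dots,q$ have not changed since the pointer last advanced from $q$, and (3) failed at that time. Hence
$$\bar\sigma(q)<3a/2\qquad\text{if }a\ge32.$$
On the other hand, $g(r)=g(y)+r-y\ge r-y$ for $y\le r\le p$. Splitting the minimum in (2) at $p$ gives
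$$\sigma(q)\ge\min\{2a,\ \sigma(p)-(D-a)\}\ge\min\{2a,\ a+D/2\}.$$
This is at least $3a/2$, and it is at least $2a$ when $a\le D/2$. So no term of $\Phi$ with $a\ge32$ decreases, and each term with $32\le a\le D/2$ gains at least $\ln(4/3)$. The terms with $a<32$ lose at most $32\ln(2M)$ in total.

Second, carry out the probe. By (2), $\sigma(q+1)\ge\sigma(q)+1$, so the values $\sigma(q)$ with $q\le\nu+32$ are distinct integers not exceeding $2M$. By (6), the loss in $\Phi$ is at most
$$\sum_{x=1}^{2M}\big(\psi(x)-\psi(x-32)\big)\le32\ln(2M).$$

Each probe therefore changes $\Phi$ by at least $(D/2-32)\ln(4/3)-64\ln(2M)$. Summing over at most $M$ probes gives $\sum D=O(M\log M)$. The total number of moves is $O(sM\log M)=O(n(1+\log\mu))$. ∎

### G. Proof of Lemma 7

**Half-widths.** By induction, the retained half-widths decrease with the index of the piece and exceed all discarded ones. Indeed, a step discards only the newest retained pieces, and then chooses a value between the two classes.

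After step $t$, the numbers $\omega_u-\alpha_0$ are distinct positive multiples of $2^{-t-1}(\alpha_1-\alpha_0)$. By the choice of $J$, it follows that $\omega_+-\omega_-\ge2\varepsilon$. Thus $\omega_-<\alpha$ and $\alpha+\varepsilon\le\omega_+$.

**Admissibility.** The pieces discarded at step $t$ have rank less than $j_t$, and their ends lie in the $(j_t-1)$-group of $\xi_t$. The new piece starts outside that group and replaces all of its active ends. Hence, after every step, all active ends belong to retained pieces, and every piece is attached to a piece that is retained at that time.

If the parent of a piece is discarded later, the piece is discarded with it. The center lines of the retained pieces and of the final corridor therefore form a connected subset of $\mathcal W_{\omega_+}$. This subset contains $\mathbf x_0$ and $\mathbf 0$, so $\alpha$ is $\varepsilon$-admissible.

**Length.** The center line of a piece of rank $j$ has length at most
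$$\Lambda+\tfrac32\,3^j\Lambda+\sum_{i=1}^j2^{j-i+1}3^i\Lambda+2^{j+1}\eta\le11\cdot3^j\Lambda.$$
If $1\le t<t'$ are both retained, then $t\le t'-3^{j_{t'}}$. The intervals $(t-3^{j_t},t]$ of the retained pieces are thus disjoint, and their lengths sum to at most $N$. Including piece 0 and the final corridor, the retained center lines have total length $O(3^J\Lambda)$.

At distance more than $4\alpha_1$ from the vertices of the tree, the free space consists of straight corridors. There, $\partial\mathcal W_\alpha$ consists of two parallel lines in each retained corridor, and is empty in each discarded one. Near a vertex, it lies on boundedly many lines and circles, and so has bounded length. The tree has $O(N2^J)=O(3^J\Lambda)$ vertices. Since $\|\mathbf x_0\|=\Lambda$, the bounds on $L(\alpha)$ follow. ∎

### H. Proof of Lemma 8

**Consistency.** Attaching a corridor changes the existing boundary only on the wall that closes an active end. This wall lies within $\sqrt2\alpha_1$ of the end. It is out of sensing range up to and including the first time at which the robot is at distance $R$ from that end.

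So the motion up to the next step is the same in every completion and in every continuation of the construction. In a completion, the robot must pass an active end to reach the target. The next step therefore occurs.

Newly created ends are farther than $R$ from the previous free space. By induction, all $N$ steps occur, and they occur identically in a completion of the last stage.

**Long moves.** For $1\le t\le3^J$, let $d_t$ be the distance traveled between steps $t$ and $t+1$. For $j\ge1$, we have $d_t\ge3^j\Lambda$ in each of the following cases.

- The columns $\xi_t$ and $\xi_{t+1}$ lie in different $(j-1)$-groups. This follows from (4), since $R\le\Lambda$.
- The rank satisfies $j_t\ge j$. If $\xi_{t+1}$ is outside the $j_t$-group of $\xi_t$, the first case applies. Otherwise the robot must enter the new piece, whose entrance is in the other half of that group, and (4) applies again.

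Fix $j\in\{1,\dots,J\}$, and take $3^j$ consecutive indices ending at $t$. Suppose that $d_u<3^j\Lambda$ for all of them. Then their columns lie in one $(j-1)$-group and their ranks are all less than $j$. But the construction rule then forces $j_t\ge j$, a contradiction. So at least $3^{J-j}$ indices satisfy $d_t\ge3^j\Lambda$.

Finally, the numbers $3^j\Lambda$ that do not exceed $d_t$ sum to at most $3d_t/2$. Consequently,
$$\sum_td_t\ \ge\ \frac23\sum_{j=1}^J3^j\Lambda\cdot3^{J-j}\ =\ \frac23J\,3^J\Lambda.\qquad∎$$
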